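# Minimax Leave-One-Out Regret as a Ground-State Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study batch prediction of individual sequences under the logarithmic loss. Each of $N$ outcomes is predicted from the other $N-1$, and the total loss is compared with that of the best hypothesis in a class. Fogel and Feder found the sharp minimax regret of the full multinomial family, and their work leaves the constant undetermined for other parametric classes. We determine it for every subset of a regular parametric family, and more generally for every class of moderate size in which no single outcome is influential. Embed the class in $\mathbb R^n$ by taking twice the square root of each probability, and let $K$ be the image. Up to a vanishing error, the minimax total regret is $n$ minus the lowest eigenvalue of the Schrödinger operator $-2\Delta+\frac12\operatorname{dist}(\cdot,K)^2$. It follows that every regular $k$-parameter family has minimax regret $(k+o(1))/N$ per outcome. For singular classes, counting parameters gives the wrong answer. We exhibit a one-dimensional class whose constant lies strictly between $1.14$ and $2$, and one-dimensional classes whose constants are arbitrarily large.

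## 1 Introduction

Universal prediction deals with assigning probabilities to data almost as well as the best hypothesis in a given class, without assumptions on how the data arise. It has been studied in two regimes: (a) the *sequential* regime, in which each outcome is predicted from the past [1, 2], and (b) the *leave-one-out* regime, in which each outcome is predicted from all the others [3, 4]. In the first regime, the sharp asymptotics of the minimax regret of parametric classes are classical. In this paper, we obtain the sharp asymptotics in the second.

### 1.1 Problem Setup and Objective

Fix a finite alphabet $\mathcal Y$ and covariates $x_1,\dots,x_N$ from an arbitrary set. A hypothesis $\theta\in\Theta$ specifies strictly positive distributions $p_{\theta,i}=p_\theta(\cdot\mid x_i)$ on $\mathcal Y$. For $y\in\mathcal Y^N$, let
$$P_\theta(y)=\prod_{i=1}^Np_{\theta,i}(y_i),\qquad P^*(y)=\sup_{\theta\in\Theta}P_\theta(y).$$
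A *predictor* $q$ assigns a distribution $q_i(\cdot\mid y_{-i})$ to the $i$th outcome, given the remaining outcomes $y_{-i}$. Its total regret, and the minimax total regret, are
$$\operatorname{Reg}(q,y)=\sum_{i=1}^N\log\frac1{q_i(y_i\mid y_{-i})}+\log P^*(y),\qquad V(\Theta)=\inf_q\max_{y\in\mathcal Y^N}\operatorname{Reg}(q,y).$$
The minimax leave-one-out regret of [4] is $V(\Theta)/N$. Our objective is to determine $V(\Theta)$ up to an additive $o(1)$.

### 1.2 Motivating Examples

**Cross-validation:** The leave-one-out loss of maximum likelihood exceeds its fitted loss by approximately a trace term [5]. This term equals the number of parameters $k$ when the model is correct, and it can be much larger otherwise. Determining $V$ tells us whether some other predictor pays only $k$ on every data set.

**Misspecified learning:** Suppose that the examples are i.i.d. from an arbitrary distribution. Inserting the test point at a random position turns a minimax predictor into a learning rule with expected excess log-loss at most $\mathbb E[V]/N$.

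**Singular models:** Sparse models, mixtures and neural networks have points at which several sheets of the class meet. An adversary may concentrate the data near such points, so their effect on $V$ must be quantified.

### 1.3 Contributions

- We associate with each set $K\subset\mathbb R^n$ a number $\kappa(K)$, defined through the lowest eigenvalue of $-2\Delta+\frac12\operatorname{dist}(\cdot,K)^2$. We prove a non-asymptotic bound on $|V(\Theta)-\kappa(K_\Theta)|$, where $K_\Theta$ is the square-root embedding of the class (Theorem 5.3). The bound has no explicit dependence on $N$ or $|\mathcal Y|$.
- We deduce that $V(\Theta)=\kappa(K_\Theta)+O(N^{-1/19})$, uniformly over *all* subsets $\Theta$ of a regular parametric family (Theorem 6.2). The subset need not be smooth or convex, and it may depend on $N$.
- We show that $V=k+O(N^{-1/19})$ for every regular $k$-parameter family (Corollary 6.3). This covers regression models and non-exponential families, and the guarantee holds on sequences far from the model.
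- We identify the limit of $V$ for one-sparse logistic regression with an orthogonal design (Proposition 6.4). It exceeds the dimension of the class and need not be an integer.

### 1.4 Related Works

**Leave-one-out regret:** Forster and Warmuth [3] gave leave-one-out upper bounds for specific families. The closest work is that of Fogel and Feder [4]. They prove $V=m-1+o(1)$ for the full multinomial family on $m$ symbols, and show that its optimal predictor equalises the regret over all sequences. For classes built from partitions of VC dimension $d$, they obtain $V\le(d+o(1))\log N$, which is tight for some classes. Mourtada and Gaïffas [6] use exchangeability to bound the excess risk of Gaussian linear and logistic models. To our knowledge, the sharp value of $V$ was not known for general regular families or for any singular family of the kind treated here.

**Sequential and stochastic settings:** The sequential minimax regret is $\log\sum_yP^*(y)$ [1], which grows as $\frac k2\log N$ for regular families [2]. Mourtada [7] studies its geometry for Gaussian location models. Stone [5] and Watanabe [8] analyse the cross-validation loss of particular procedures on i.i.d. data, for regular and singular models respectively. Principal eigenvalues also arise as second-order terms in minimax estimation [9, 10]. In our problem, the eigenvalue gives the leading term.

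**Techniques:** In a bandit allocation problem, Chen, Karthik, Tan and Chee [11] normalise one global vector over overlapping subsets, and show that equalising the costs makes this vector a positive eigenvector. Our predictor has the same form, although with log-loss the eigenvector equation holds only approximately. We also use erasure entropy [12], erasure mutual information as a measure of stability [13], the IMS localisation formula [14], and soft-maximum expansions of the kind used for Gaussian approximation of maxima [15]. The effect in Proposition 6.4 is analogous to the bound state at a crossing of quantum wires [16].

## 2 Notations and Preliminaries

Logarithms are natural, and $|\cdot|$ is the Euclidean norm. We write $H$ for Shannon entropy and $h$ for differential entropy. Until Section 6, $C$ and $O(\cdot)$ involve only universal constants.

Let $n=N|\mathcal Y|$. The *square-root embedding* is
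$$a_\theta=\Big(2\sqrt{p_{\theta,i}(j)}\Big)_{i\le N,\ j\in\mathcal Y}\in\mathbb R^n,\qquad K_\Theta=\{a_\theta:\theta\in\Theta\}.$$
We use two distances between hypotheses:
$$d(\theta,\theta')=|a_\theta-a_{\theta'}|,\qquad \delta(\theta,\theta')=\max_{i,j}\Big|\log\frac{p_{\theta,i}(j)}{p_{\theta',i}(j)}\Big|.$$
The first measures how well the whole sample separates the hypotheses. The second measures how well a single outcome can do so. Writing $a_{\theta,i}$ for the $i$th block of $a_\theta$, we have
$$\sum_j\sqrt{p_{\theta,i}(j)p_{\theta',i}(j)}=1-\tfrac18|a_{\theta,i}-a_{\theta',i}|^2.\tag{1}$$

**Definition 2.1 (ground-state dimension).** For a non-empty set $K\subset\mathbb R^n$, let
$$\mathcal E_K(\psi)=\int_{\mathbb R^n}\Big(2|\nabla\psi|^2+\tfrac12\operatorname{dist}(z,K)^2\psi^2\Big)dz .$$
Let $e(K)$ be the infimum of $\mathcal E_K(\psi)$ over real Schwartz functions with $\int\psi^2=1$. The *ground-state dimension* of $K$ is
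$$\kappa(K)=n-e(K).$$

The next lemma collects its basic properties. All proofs are in the appendices.

**Lemma 2.2.**

(a) $\kappa$ is monotone under inclusion and invariant under isometries. It vanishes on single points.

(b) $\kappa(K)$ does not depend on the Euclidean space in which $K$ is viewed. In particular, it is at most the dimension of the affine hull of $K$.

(c) If $K,K'\subset\mathbb R^n$ are at Hausdorff distance $\epsilon$, then $|\kappa(K)-\kappa(K')|\le\epsilon\sqrt{2n}$.

(d) If $K$ contains a $k$-dimensional ball of radius $\rho$, then $\kappa(K)\ge k-C_k/\rho^2$, where $C_k$ depends only on $k$.

(e) Let $K$ be finite, let $\varphi_a$ be the density of $\mathcal N(a,\mathrm{Id})$, and let $\varphi^*=\max_{a\in K}\varphi_a$. For every $\psi$ as in Definition 2.1,
$$n-\mathcal E_K(\psi)\le h(\psi^2)+\int\psi^2\log\varphi^*.$$
Consequently, $\kappa(K)\le\log\int\varphi^*\le\log|K|$.

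## 3 Lower Bound: Converse

We first express $V$ as a maximum over distributions on sequences. We then show that both $V$ and $\kappa$ are determined by small pieces of the class.

### 3.1 A Variational Formula

For a distribution $\mu$ on $\mathcal Y^N$ and $Y\sim\mu$, let
$$\Phi_\Theta(\mu)=\sum_{i=1}^NH(Y_i\mid Y_{-i})+\mathbb E_\mu\log P^*(Y).$$

**Proposition 3.1.** We have $\Phi_\Theta(\mu)=\inf_q\mathbb E_\mu\operatorname{Reg}(q,Y)$, with the infimum attained by the conditional distributions of $\mu$. Moreover,
$$V(\Theta)=\max_\mu\Phi_\Theta(\mu).$$
Any maximiser $\mu$ satisfies
$$0\le V(\Theta)\le H(\mu)+\mathbb E_\mu\log P^*(Y)\le\log|\Theta|.\tag{2}$$

We call a maximiser *least favourable*. Gibbs' inequality states that $H(\mu)+\mathbb E_\mu\log S\le\log\sum_yS(y)$ for every positive function $S$. Together with (2), it shows that a least favourable $\mu$ satisfies
$$\mathbb E_\mu\log\frac{S(Y)}{P^*(Y)}\le\log\sum_yS(y).\tag{3}$$
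Thus an optimal adversary rarely uses sequences on which a slightly larger model fits much better than $\Theta$. This is how we control sequences far from the model.

### 3.2 A Simplification

Let $\Theta$ be finite. Fix $L\ge\max\{1,\log|\Theta|\}$ and $\tau\in(0,1)$, and put
$$\rho=\sqrt L/\tau^2,\qquad \Theta_w=\{\theta\in\Theta:d(\theta,w)\le\rho\}\quad(w\in\Theta).$$

**Lemma 3.2 (localisation).** We have
$$\kappa(K_\Theta)\le\max_{w}\kappa(K_{\Theta_w})+C\tau L.$$
If $B\ge1$, $\tau\le1/B$, and $\delta(\theta,\theta')\le B$ for all $\theta,\theta'\in\Theta$, then also
$$V(\Theta)\le\max_wV(\Theta_w)+CB\tau L.$$

The proof reveals to the predictor one hypothesis drawn from a high-temperature posterior. This hypothesis is usually close to the best one, yet it says little about any one outcome once the others are known.

## 4 The Ground-State Predictor

In this section $\tau\le1/2$, and $L$ and $\rho$ are as in Section 3.2. We call the finite class $\Theta$ *local* if it contains a hypothesis, denoted $0$, such that
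$$d(w,0)\le\rho\quad\text{and}\quad\delta(w,0)\le\tau^7\qquad\text{for all }w\in\Theta.$$
We construct a predictor for a local class from the following components.

**The statistic:** Let $u_w=a_w-a_0$, and define $A:\mathbb R^n\to\mathbb R^\Theta$ by $(Az)_w=\langle u_w,z\rangle$. Let $G=AA^\top$ be the Gram matrix. Put
$$t_{w,i}(j)=\frac{u_{w,i}(j)}{\sqrt{p_{0,i}(j)}}=2\bigg(\sqrt{\frac{p_{w,i}(j)}{p_{0,i}(j)}}-1\bigg).$$
With $\mathbb E_0$ denoting expectation under $P_0$, define
$$\xi_i(j)=\big(t_{w,i}(j)-\mathbb E_0t_{w,i}(Y_i)\big)_{w\in\Theta},\qquad s(y)=\sum_{i=1}^N\xi_i(y_i).$$
The coordinate $s_w(y)$ is a linear functional of $u_w$, and the functional is the same for every $w$. Hence $s(y)$ lies in the range of $A$.

**The weight function:** Define the soft maximum
$$U(s)=\tau\log\sum_{w\in\Theta}\exp\Big(\frac{s_w-|u_w|^2/2}{\tau}\Big),\qquad s\in\mathbb R^\Theta.$$
For $\nu,v\in\mathbb R^\Theta$, write $\nu(v)=\sum_w\nu_wv_w$. Inside this notation, powers and absolute values of $v$ are taken coordinatewise.

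**Lemma 4.1.** There exist $\lambda\in[\kappa(K_\Theta),\kappa(K_\Theta)+\tau L]$ and a twice continuously differentiable $g:\mathbb R^\Theta\to\mathbb R$ with $g(0)=0$ such that the following hold, where $\nu=\nabla g(s)$.

(a) The entries of $\nu$ are non-negative and sum to at most $1$. The absolute values of the entries of $\nabla^2g(s)$ sum to at most $2/\tau$.

(b) If $\|v\|_\infty\le\tau$, then $|v^\top\nabla^2g(s)v|\le C\tau^{-1}\nu(v^2)$ and
$$\Big|g(s+v)-g(s)-\nu(v)-\tfrac12v^\top\nabla^2g(s)v\Big|\le C\tau^{-2}\nu(|v|^3).$$

(c) For every $s$ in the range of $A$,
$$U(s)-\nu(s)+\langle G,\nabla^2g(s)\rangle+\tfrac12\nu^\top G\nu=\lambda.\tag{4}$$

Equation (4) is the eigenvalue equation for a smoothed version of the operator in Definition 2.1. The corresponding ground state is $\exp(g(Az)/2-|z|^2/4)$.

**The prediction rule:** Let $\mu_g$ be the distribution with $\mu_g(y)\propto P_0(y)e^{g(s(y))}$. The *ground-state predictor* is
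$$q^g_i(y_i\mid y_{-i})=\frac{\mu_g(y)}{\sum_{y':\,y'_{-i}=y_{-i}}\mu_g(y')}.\tag{5}$$

## 5 Results on the Minimax Regret

For a local class, let
$$\widehat\Sigma(y)=\sum_i\xi_i(y_i)\xi_i(y_i)^\top,\qquad\Sigma=\mathbb E_0\widehat\Sigma(Y),\qquad\Gamma(y)=\max_{w,w'}\big|\widehat\Sigma_{ww'}(y)-\Sigma_{ww'}\big|.$$
The first result states that $q^g$ has nearly the same regret on all sequences with small $\Gamma$.

**Lemma 5.1.** For a local class and every $y\in\mathcal Y^N$,
$$\big|\operatorname{Reg}(q^g,y)-\kappa(K_\Theta)\big|\le C\big(\tau L+\Gamma(y)/\tau\big).$$

The second shows that $\Gamma$ is small under the two distributions that matter.

**Lemma 5.2.** For a local class, if $\mu$ is least favourable or $\mu=\mu_g$, then $\mathbb E_\mu\Gamma(Y)\le38\,\tau^3L$.

Averaging Lemma 5.1 over a least favourable distribution bounds $V$ from above. Averaging it over $\mu_g$ bounds $V$ from below. Localisation then gives our main result.

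**Theorem 5.3.** Let $\Theta$ be a finite class, and let $L\ge\max\{1,\log|\Theta|\}$, $B\ge1$ and $\tau\in(0,1)$. Suppose that for all $\theta,\theta'\in\Theta$,
$$\delta(\theta,\theta')\le B,\qquad\text{and}\qquad d(\theta,\theta')\le\sqrt L/\tau^2\ \Longrightarrow\ \delta(\theta,\theta')\le\tau^7.\tag{6}$$
Then, for a universal constant $C$,
$$\big|V(\Theta)-\kappa(K_\Theta)\big|\le CB\tau L.$$

The second condition in (6) says that hypotheses which are close on the whole sample are very close on each outcome.

**Remark 1.** The two quantities can differ when one outcome is influential. Take $N=1$ and the Bernoulli distributions with means $0.2$ and $0.8$. Then $V=\log1.6$ and $d^2=1.6$. However, Lemma 2.2(e) gives $\kappa\le\log(1+d/\sqrt{2\pi})<\log1.51$.

## 6 Solving for the Constant

We now let $N\to\infty$ with $\mathcal Y$ fixed. The covariates may change with $N$.

**Definition 6.1 (regular family).** Let $\Omega\subset\mathbb R^k$ be compact and convex, with non-empty interior. The family $\{p_\theta:\theta\in\Omega\}$ is *regular* if there exist $c_1,c_2>0$, independent of $N$, such that:

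(a) each map $\theta\mapsto\log p_{\theta,i}(j)$ is three times continuously differentiable near $\Omega$, and its first three derivatives have norm at most $c_1$ on $\Omega$;

(b) $d(\theta,\theta')\ge c_2\sqrt N\,|\theta-\theta'|$ for all $\theta,\theta'\in\Omega$.

Logistic and probit regression are regular if the covariates are bounded and the smallest eigenvalue of $\frac1N\sum_ix_ix_i^\top$ is bounded away from zero.

For another example, suppose that the covariates take values in a fixed finite set, each with frequency bounded away from zero. Then the family of *all* conditional distributions with probabilities at least a fixed $\epsilon<1/|\mathcal Y|$ is regular. In this setting, the next theorem applies to every class whose probabilities are bounded away from zero, however it is parametrised.

From now on, implied constants may depend on $\Omega$, $c_1$, $c_2$ and $|\mathcal Y|$. Let $I_N(\theta)$ be the Fisher information matrix of $P_\theta$, and let $\mathbb B(\theta,r)$ be the closed ball of radius $r$ about $\theta$.

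**Theorem 6.2.** Consider a regular family, and let $r=N^{-3/8}$. Uniformly over all non-empty $\Theta\subset\Omega$,
$$V(\Theta)=\kappa(K_\Theta)+O(N^{-1/19})=\sup_{\theta\in\Theta}\ \kappa\Big(I_N(\theta)^{1/2}\big(\Theta\cap\mathbb B(\theta,r)\big)\Big)+O(N^{-1/19}).$$

The last expression involves eigenvalue problems in $\mathbb R^k$ only, although the original game has $|\mathcal Y|^N$ sequences.

**Corollary 6.3.** For a regular $k$-parameter family, $V(\Theta)\le k+O(N^{-1/19})$ for every non-empty $\Theta\subset\Omega$. If $\Theta$ is fixed and has non-empty interior, then
$$V(\Theta)=k+O(N^{-1/19}).$$

We next consider a singular class. Let $\mathcal Y=\{\pm1\}$ and $p_\theta(j\mid x)=1/(1+e^{-j\langle\theta,x\rangle})$. Let the covariates $x_i\in\{\pm1\}^k$ satisfy $\sum_ix_ix_i^\top=N\,\mathrm{Id}$, and take $N\to\infty$ along values for which this is possible. Let $\mathcal A_k\subset\mathbb R^k$ be the union of the coordinate axes.

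**Proposition 6.4.** For $k\ge2$ and the one-sparse class $\Theta=\mathcal A_k\cap[-1,1]^k$,
$$\lim_{N\to\infty}V(\Theta)=\kappa(\mathcal A_k).$$
Moreover, $1.14<\kappa(\mathcal A_2)<2$, and $\kappa(\mathcal A_k)\ge(1-o(1))\log k$ as $k\to\infty$.

Each axis on its own has constant $1$, by Corollary 6.3. Taking the union of $k$ classes adds at most $\log k$ to the largest of their sequential regrets, so it leaves the leading term unchanged in that regime. In the leave-one-out regime, the crossing changes the leading term.

## 7 Concluding Remarks and Future Work

We showed that the minimax leave-one-out regret is given by a ground-state energy whenever the class has moderate size and no outcome is influential. The constant equals the number of parameters for regular families and can be larger at singularities.

Two limitations remain. First, our assumptions exclude classes that reach the boundary of the simplex, such as the full multinomial family and the deterministic classes of [4]. Second, our upper bound passes through the minimax theorem. The predictor (5) is shown to be nearly optimal only for local classes and on sequences with small $\Gamma$. Finding an efficient predictor that attains $\kappa$ on all sequences is left for future work.

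## References

[1] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, 1987.

[2] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Transactions on Information Theory*, 1996.

[3] J. Forster and M. K. Warmuth, "Relative expected instantaneous loss bounds," *Journal of Computer and System Sciences*, 2002.

[4] Y. Fogel and M. Feder, "Leave-one-out learning with log-loss," arXiv:2511.12718, 2025.

[5] M. Stone, "An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion," *Journal of the Royal Statistical Society B*, 1977.

[6] J. Mourtada and S. Gaïffas, "An improper estimator with optimal excess risk in misspecified density estimation and logistic regression," *Journal of Machine Learning Research*, 2022.

[7] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

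[8] S. Watanabe, "Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory," *Journal of Machine Learning Research*, 2010.

[9] B. Ya. Levit, "On asymptotic minimax estimates of the second order," *Theory of Probability and Its Applications*, 1980.

[10] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Annals of Statistics*, 1981.

[11] Z. Chen, P. N. Karthik, V. Y. F. Tan and Y. M. Chee, "Federated best arm identification with heterogeneous clients," arXiv:2210.07780, 2022.

[12] S. Verdú and T. Weissman, "The information lost in erasures," *IEEE Transactions on Information Theory*, 2008.

[13] M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu and A. Xu, "Information-theoretic analysis of stability and bias of learning algorithms," *IEEE Information Theory Workshop*, 2016.

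[14] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, 1987.

[15] V. Chernozhukov, D. Chetverikov and K. Kato, "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors," *Annals of Statistics*, 2013.

[16] R. L. Schult, D. G. Ravenhall and H. W. Wyld, "Quantum bound states in a classically unbound system of crossed wires," *Physical Review B*, 1989.

[17] L. Gross, "Logarithmic Sobolev inequalities," *American Journal of Mathematics*, 1975.

[18] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, 1958.

[19] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV: Analysis of Operators*, Academic Press, 1978.

[20] B. Simon, *Functional Integration and Quantum Physics*, Academic Press, 1979.

## Appendix A: Proof of Lemma 2.2

(a) Monotonicity and invariance follow from the definition. Integration by parts gives
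$$\mathcal E_{\{0\}}(\psi)=n+2\int|\nabla\psi+z\psi/2|^2,$$
and the integral vanishes for $\psi\propto e^{-|z|^2/4}$. Hence $e(\{0\})=n$, and $0\le e(K)\le n$ for every $K$.

(b) Adding a coordinate $z'$ adds $z'^2$ to the squared distance. By Fubini's theorem and the one-dimensional case of (a), $e(K\times\{0\})\ge e(K)+1$. Product test functions give the reverse inequality. The second claim follows by working in the affine hull, where $e\ge0$.

(c) The two distance functions differ by at most $\epsilon$. Minkowski's inequality gives $|\sqrt{e(K)}-\sqrt{e(K')}|\le\epsilon/\sqrt2$. Multiply this by $\sqrt{e(K)}+\sqrt{e(K')}\le2\sqrt n$.

(d) By (a) and (b), it suffices to consider the ball as a subset of $\mathbb R^k$. A fixed bump function, rescaled to be supported in the ball, has energy $C_k/\rho^2$.

(e) The Gaussian logarithmic Sobolev inequality [17], written with respect to Lebesgue measure, states that
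$$n-2\int|\nabla\psi|^2\le h(\psi^2)-\frac n2\log(2\pi).$$
Since $\log\varphi^*=-\frac n2\log(2\pi)-\frac12\operatorname{dist}(\cdot,K)^2$, the first claim follows. The second follows from Gibbs' inequality. ∎

## Appendix B: Proof of Proposition 3.1

Conditional entropy is the least expected log-loss, which gives the first claim. The function $\mathbb E_\mu\operatorname{Reg}(q,Y)$ is linear in $\mu$ on a compact simplex. It is convex and continuous in $q$ on the convex set of strictly positive predictors, and all other predictors have infinite worst-case regret. Sion's minimax theorem [18] therefore gives $V=\max_\mu\Phi_\Theta(\mu)$.

Taking $\mu=P_\theta$ shows that $V\ge0$. The chain rule gives
$$\sum_iH(Y_i\mid Y_{-i})\le\sum_iH(Y_i\mid Y_1,\dots,Y_{i-1})=H(\mu),$$
which is the middle inequality in (2). The last follows from Gibbs' inequality and $\sum_yP^*(y)\le|\Theta|$. ∎

## Appendix C: Proof of Lemma 3.2

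We prove the bound on $V$ in Steps 1–4, and the bound on $\kappa$ in Step 5.

Let $Y$ follow a least favourable distribution, and let $\widehat W$ be a maximiser of $P_w(Y)$, chosen as a function of $Y$. Given $Y$, draw $W\in\Theta$ with probability $\alpha(w\mid Y)\propto P_w(Y)^\tau$. Put
$$R=\log\frac{P^*(Y)}{P_W(Y)}\ge0,\qquad\ell_i=\log\frac{p_{W,i}(Y_i)}{p_{\widehat W,i}(Y_i)}.$$
Since $\alpha(w\mid Y)\le(P_w(Y)/P^*(Y))^\tau$, we have
$$\mathbb P(R\ge t)\le e^{L-\tau t},\qquad\mathbb ER\le(L+1)/\tau\le2L/\tau.\tag{7}$$

**Step 1: $W$ is close to $\widehat W$.** Apply (3) to
$$S(y)=\sum_{w,w'}\sqrt{P_w(y)P_{w'}(y)}\;e^{d(w,w')^2/8}.$$
By (1), each term has total mass at most $1$, so $\log\sum_yS(y)\le2L$. Keeping only the term $(W,\widehat W)$ gives
$$\log\frac{S(Y)}{P^*(Y)}\ge\frac{d(W,\widehat W)^2}8-\frac R2.$$
By (7) and Markov's inequality,
$$\mathbb E\,d(W,\widehat W)^2\le32L/\tau,\qquad\mathbb P\big(d(W,\widehat W)>\rho\big)\le32\tau^3.\tag{8}$$
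These bounds remain valid if $1$ is added to the right-hand side of (3), which we use in Step 5.

Next apply (3) to
$$S(y)=\sum_{w,w'}\prod_i\frac{p_{w,i}(y_i)+p_{w',i}(y_i)}2 .$$
The term $(W,\widehat W)$ equals $P^*(Y)e^{-R/2}\prod_i\cosh(\ell_i/2)$. For $x\ge0$ we have $\tanh x\ge x/(1+x)$, and integration gives $\log\cosh x\ge x^2/(2+2x)$. Since $|\ell_i|\le B$, it follows that $\log\cosh(\ell_i/2)\ge\ell_i^2/(12B)$. Therefore
$$\mathbb E\sum_i\ell_i^2\le12B\,(2L+\tfrac12\mathbb ER)\le36BL/\tau.\tag{9}$$

**Step 2: Restricting the comparator costs little.** Let $P^*_w=\max_{\theta\in\Theta_w}P_\theta$. The quantity $\log(P^*(Y)/P^*_W(Y))$ is at most $R$, and it vanishes when $d(W,\widehat W)\le\rho$. With $t=2L/\tau^2$, (7) and (8) give
$$\mathbb E\log\frac{P^*(Y)}{P^*_W(Y)}\le32\tau^3t+\mathbb E(R-t)_+\le64\tau L+\frac{e^{-1/\tau}}\tau\le65\tau L.\tag{10}$$

**Step 3: Revealing $W$ helps little.** Let $\alpha_{-i}(w\mid y_{-i})\propto\prod_{i'\ne i}p_{w,i'}(y_{i'})^\tau$. Then
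$$\mathrm{KL}\big(\alpha(\cdot\mid Y)\,\|\,\alpha_{-i}(\cdot\mid Y_{-i})\big)=\mathbb E[\tau\ell_i\mid Y]+\log\mathbb E[e^{-\tau\ell_i}\mid Y]\le\tau^2\,\mathbb E[\ell_i^2\mid Y].$$
Here we used $|\tau\ell_i|\le1$ and $e^{-x}\le1-x+x^2$ for $|x|\le1$. Because $\alpha_{-i}$ depends only on $Y_{-i}$, the expectation of this divergence is at least $I(Y_i;W\mid Y_{-i})$. By (9),
$$\sum_iI(Y_i;W\mid Y_{-i})\le36B\tau L.\tag{11}$$

**Step 4: Conclusion for $V$.** Let $\mu_w$ be the law of $Y$ given $W=w$. Using $H(Y_i\mid Y_{-i})=H(Y_i\mid Y_{-i},W)+I(Y_i;W\mid Y_{-i})$, we obtain
$$V(\Theta)=\mathbb E\,\Phi_{\Theta_W}(\mu_W)+\sum_iI(Y_i;W\mid Y_{-i})+\mathbb E\log\frac{P^*(Y)}{P^*_W(Y)}.$$
By Proposition 3.1, (10) and (11), this is at most $\max_wV(\Theta_w)+101B\tau L$.

**Step 5: The bound on $\kappa$.** Write $K=K_\Theta$, $K_w=K_{\Theta_w}$ and $\varphi_w=\varphi_{a_w}$. Fix $\epsilon\in(0,1)$, choose a normalised $\psi$ with $\mathcal E_K(\psi)\le e(K)+\epsilon$, and let $Z$ have density $\psi^2$. Since $\kappa(K)\ge0$, Lemma 2.2(e) and Gibbs' inequality give
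$$\mathbb E\log\frac{S(Z)}{\varphi^*(Z)}\le1+\log\int S$$
for every positive integrable $S$.

Define $\alpha$, $W$, $\widehat W$ and $R$ as before, with $\varphi_w(Z)$ in place of $P_w(Y)$. We have $\int\sqrt{\varphi_w\varphi_{w'}}=e^{-d(w,w')^2/8}$. Hence the proofs of (7), (8) and (10) apply unchanged, and (10) now reads
$$\tfrac12\mathbb E\big[\operatorname{dist}(Z,K_W)^2-\operatorname{dist}(Z,K)^2\big]\le65\tau L.$$

Let $\chi_w(z)=\sqrt{\alpha(w\mid z)}$. These functions are smooth with bounded derivatives, and $\sum_w\chi_w^2=1$. Expanding the squares gives the IMS formula
$$\sum_w|\nabla(\chi_w\psi)|^2=|\nabla\psi|^2+\psi^2\sum_w|\nabla\chi_w|^2.$$
Since $\nabla\log\alpha(w\mid z)=\tau(a_w-\mathbb E[a_W\mid Z=z])$, we have
$$\sum_w|\nabla\chi_w(z)|^2\le\frac{\tau^2}4\,\mathbb E\big[d(W,\widehat W)^2\mid Z=z\big].$$
Combining the last three displays with (8),
$$\min_we(K_w)\le\sum_w\mathcal E_{K_w}(\chi_w\psi)\le\mathcal E_K(\psi)+16\tau L+65\tau L.$$
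Letting $\epsilon\to0$ completes the proof. ∎

## Appendix D: Proof of Lemma 4.1

**Step 1: The eigenvalue.** Translate $K_\Theta$ by $-a_0$. Half the squared distance from $z$ to the translated set is
$$\tfrac12|z|^2-\max_w\big(\langle u_w,z\rangle-\tfrac12|u_w|^2\big),$$
and $U(Az)$ exceeds this maximum by an amount in $[0,\tau L]$. Write the bottom of the spectrum of
$$\mathcal H=-2\Delta+\tfrac12|z|^2-U(Az)$$
as $n-\lambda$. The variational principle gives $\kappa(K_\Theta)\le\lambda\le\kappa(K_\Theta)+\tau L$.

We use two standard facts. First, a Schrödinger operator whose potential is smooth and tends to $+\infty$ has discrete spectrum. Its lowest eigenvalue is simple, with a smooth, strictly positive eigenfunction ([19, Theorems XIII.47 and XIII.67], together with elliptic regularity). This applies to $\mathcal H$ because $U$ is smooth and Lipschitz. Writing the eigenfunction as $e^{-|z|^2/4}f(z)$, we get
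$$2(\Delta-z\cdot\nabla)f+U(Az)f=\lambda f.\tag{12}$$

Second, let $X_t$ be the Ornstein–Uhlenbeck process with generator $2(\Delta-z\cdot\nabla)$, started at $0$. The same process started at $z$ is $e^{-2t}z+X_t$. By the Feynman–Kac formula [20], the semigroup generated by the operator in (12), acting on $L^2$ of the standard Gaussian measure, maps the constant $1$ to
$$f_T(z)=\mathbb E\exp\int_0^TU\big(A(e^{-2t}z+X_t)\big)\,dt.$$
By the spectral theorem, $e^{-\lambda T}f_T$ converges in this space to a positive multiple of $f$.

**Step 2: Derivative bounds.** For $s\in\mathbb R^\Theta$, define
$$F(s)=\int_0^TU(e^{-2t}s+AX_t)\,dt,\qquad g_T(s)=2\log\mathbb Ee^{F(s)}.$$
Then $g_T(Az)=2\log f_T(z)$. Let $\sigma_t=\nabla U(e^{-2t}s+AX_t)$, which is a probability vector. At the same point, the Hessian of $U$ is $\tau^{-1}(\operatorname{diag}\sigma_t-\sigma_t\sigma_t^\top)$. Its third derivative along $v$ is $\tau^{-2}$ times the third central moment of $v$ under $\sigma_t$.

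Let $m=\int_0^T2e^{-2t}\sigma_t\,dt$. This is a random non-negative vector whose entries sum to at most $1$. With primes denoting derivatives along $v$,
$$F'=\tfrac12m(v),\qquad|F''|\le\tau^{-1}m(v^2),\qquad|F'''|\le4\tau^{-2}m(|v|^3).$$
Let tildes refer to the law tilted by $e^{F(s)}/\mathbb Ee^{F(s)}$. Differentiation gives
$$\nu_T:=\nabla g_T=\widetilde{\mathbb E}m,\qquad\nabla^2g_T=2\widetilde{\mathbb E}\nabla^2F+\tfrac12\widetilde{\operatorname{Cov}}(m),$$
$$g_T'''=2\widetilde{\mathbb E}F'''+6\widetilde{\operatorname{Cov}}(F',F'')+2\widetilde{\mathbb E}(F'-\widetilde{\mathbb E}F')^3.$$
The absolute entries of $\nabla^2F$ sum to at most $1/(2\tau)$, and those of $\widetilde{\operatorname{Cov}}(m)$ sum to at most $2$. This proves (a) for $g_T$. By the inequalities of Jensen and Hölder,
$$|g_T''|\le C\tau^{-1}\nu_T(v^2),\qquad|g_T'''|\le C\tau^{-2}\nu_T(|v|^3).$$

Suppose that $s$ is moved by at most $\tau$ in the sup norm. Each entry of $\sigma_t$ is then multiplied by at most $e^2$, and $F$ changes by at most $\tau/2$. Hence each entry of $\nu_T$ is multiplied by at most $e^3$. Taylor's theorem now gives (b) for $g_T$.

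**Step 3: Passing to the limit.** The first three derivatives of $g_T$ are bounded uniformly in $T$. By the Arzelà–Ascoli theorem, along a sequence $T\to\infty$, the function $g_T-g_T(0)$ and its first two derivatives converge locally uniformly. The limit $g$ satisfies (a) and (b).

Along a further subsequence, $e^{-\lambda T}f_T$ converges almost everywhere. Therefore $f(z)$ is a constant multiple of $e^{g(Az)/2}$, first almost everywhere and then everywhere by continuity. Substituting this into (12) gives (4). ∎

## Appendix E: Proof of Lemma 5.1

Let $\beta=2\tau^7$, so that $\beta\le1/64$ and $\beta\rho^2=2\tau^3L$. Locality gives $|t_{w,i}|\le\beta$ and $\|\xi_i\|_\infty\le2\beta$. From the definition of $t_{w,i}$ and (1),
$$\mathbb E_0[t_{w,i}t_{w',i}]=\langle u_{w,i},u_{w',i}\rangle,\qquad\mathbb E_0t_{w,i}=-\tfrac14|u_{w,i}|^2.$$
In particular, $|u_{w,i}|\le\beta$. It follows that
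$$|\Sigma_{ww'}-G_{ww'}|\le\beta^2\rho^2,\qquad\Sigma_{ww}\le\rho^2,\qquad\widehat\Sigma_{ww}\le\rho^2+\Gamma.\tag{13}$$
Fix $y$, and write $s=s(y)$ and $\nu=\nabla g(s)$.

**Step 1: The comparator.** Abbreviate $t=t_{w,i}(y_i)$ and $\xi=\xi_i(y_i)_w$. Then $t=\xi-\frac14|u_{w,i}|^2$ and $t^2=\xi^2+O(\beta|u_{w,i}|^2)$. Also,
$$\log\frac{p_{w,i}(y_i)}{p_{0,i}(y_i)}=2\log(1+t/2)=t-\tfrac14t^2+O(\beta t^2).$$
Summing over $i$ and using (13),
$$\log\frac{P_w(y)}{P_0(y)}=s_w-\tfrac12|u_w|^2+O(\Gamma+\beta\rho^2).$$
Taking the maximum over $w$ gives
$$\log\frac{P^*(y)}{P_0(y)}=U(s)+O(\tau L+\Gamma).\tag{14}$$

**Step 2: One prediction.** Draw $Y_i'\sim p_{0,i}$, and let
$$v_i=\xi_i(Y_i')-\xi_i(y_i),\qquad D_i=g(s+v_i)-g(s).$$
In the rest of this proof, expectations are over $Y_i'$. By (5),
$$\operatorname{Reg}(q^g,y)=\log\frac{P^*(y)}{P_0(y)}+\sum_i\log\mathbb Ee^{D_i}.\tag{15}$$
Let $b_i=\nu(|v_i|^3)^{1/3}$, so that $b_i\le\|v_i\|_\infty\le4\beta\le\tau$. Lemma 4.1 and Hölder's inequality give
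$$|\nu(v_i)|\le b_i,\qquad|D_i-\nu(v_i)|\le Cb_i^2/\tau,\qquad|D_i|\le\min\{1,Cb_i\}.$$
Taylor expansion of the cumulant generating function gives
$$\log\mathbb Ee^{D_i}=\mathbb ED_i+\tfrac12\operatorname{Var}D_i+O(\mathbb Eb_i^3).$$
Moreover,
$$\operatorname{Var}D_i-\operatorname{Var}\nu(v_i)=\operatorname{Cov}\big(D_i-\nu(v_i),\,D_i+\nu(v_i)\big)=O(\tau^{-1}\mathbb Eb_i^3).$$
Applying Lemma 4.1(b) to $\mathbb ED_i$, we obtain
$$\log\mathbb Ee^{D_i}=\nu(\mathbb Ev_i)+\tfrac12\langle\nabla^2g(s),\mathbb Ev_iv_i^\top\rangle+\tfrac12\nu^\top\operatorname{Cov}(v_i)\nu+O(\tau^{-2}\mathbb Eb_i^3).$$

**Step 3: Summation.** Since $\xi_i(Y_i')$ has mean zero,
$$\sum_i\mathbb Ev_i=-s,\qquad\sum_i\mathbb Ev_iv_i^\top=\Sigma+\widehat\Sigma,\qquad\sum_i\operatorname{Cov}(v_i)=\Sigma.$$
By (13), the remainders satisfy
$$\sum_i\mathbb Eb_i^3\le4\beta\sum_w\nu_w(\Sigma_{ww}+\widehat\Sigma_{ww})\le4\beta(2\rho^2+\Gamma).$$
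By Lemma 4.1(a) and (13), replacing $\Sigma$ and $\widehat\Sigma$ by $G$ costs $O((\Gamma+\beta^2\rho^2)/\tau)$. Since $\beta\rho^2/\tau^2=2\tau L$,
$$\sum_i\log\mathbb Ee^{D_i}=-\nu(s)+\langle G,\nabla^2g(s)\rangle+\tfrac12\nu^\top G\nu+O(\tau L+\Gamma/\tau).$$
Insert this and (14) into (15). As $s$ is in the range of $A$, equation (4) shows that the main terms sum to $\lambda$. Finally, $|\lambda-\kappa(K_\Theta)|\le\tau L$. ∎

## Appendix F: Proof of Lemma 5.2

Let $\beta=2\tau^7$ as before. A centred random variable $X$ with $|X|\le1$ satisfies $\mathbb Ee^X\le e^{\mathbb EX^2}$.

Under $P_0$, each of $\pm2s_w$ and $\pm(\widehat\Sigma_{ww'}-\Sigma_{ww'})/\beta$ is a sum of independent centred terms bounded by $8\beta\le1$. By (13) and $\|\xi_i\|_\infty\le2\beta$, each sum has variance at most $4\rho^2$. Summing over signs and indices, and using $1\le L\le\rho^2$, gives
$$\log\mathbb E_0e^{2\|s\|_\infty}\le6\rho^2,\qquad\log\mathbb E_0e^{\Gamma/\beta}\le7\rho^2.$$
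For any distribution $\mu$, write $\Lambda=\mathrm{KL}(\mu\|P_0)$. The inequality $\mathbb E_\mu X\le\Lambda+\log\mathbb E_0e^X$ yields
$$\mathbb E_\mu\|s\|_\infty\le\tfrac12\Lambda+3\rho^2,\qquad\mathbb E_\mu\Gamma\le\beta(\Lambda+7\rho^2).\tag{16}$$

**Case 1: $\mu$ is least favourable.** By (2), $\Lambda\le\mathbb E_\mu\log(P^*/P_0)$. Since $2\log(1+t/2)\le t$ and $\mathbb E_0t_{w,i}\le0$, we have $\log(P^*/P_0)\le\|s\|_\infty$. Then (16) gives $\Lambda\le6\rho^2$.

**Case 2: $\mu=\mu_g$.** Lemma 4.1(a) gives $|g(s)|\le\|s\|_\infty$. By Jensen's inequality and (16), applied to both $\mu_g$ and $P_0$,
$$\Lambda=\mathbb E_{\mu_g}g(s)-\log\mathbb E_0e^{g(s)}\le\mathbb E_{\mu_g}\|s\|_\infty+\mathbb E_0\|s\|_\infty\le\tfrac12\Lambda+6\rho^2.$$
Hence $\Lambda\le12\rho^2$.

In both cases, (16) gives $\mathbb E_\mu\Gamma\le19\beta\rho^2=38\tau^3L$. ∎

## Appendix G: Proof of Theorem 5.3

Both $V(\Theta)$ and $\kappa(K_\Theta)$ lie in $[0,L]$, by (2) and Lemma 2.2. We may therefore assume $\tau\le1/(2B)$.

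By (6), each $\Theta_w$ is local with centre $w$. Let $\mu$ be least favourable for $\Theta_w$, and let $q^g$ be the ground-state predictor of $\Theta_w$. With regret measured against $\Theta_w$, Proposition 3.1 gives
$$\mathbb E_{\mu_g}\operatorname{Reg}(q^g,Y)=\Phi_{\Theta_w}(\mu_g)\le V(\Theta_w)=\Phi_{\Theta_w}(\mu)\le\mathbb E_\mu\operatorname{Reg}(q^g,Y).$$
By Lemmas 5.1 and 5.2, both ends are within $C\tau L$ of $\kappa(K_{\Theta_w})$. Thus
$$|V(\Theta_w)-\kappa(K_{\Theta_w})|\le C\tau L\quad\text{for every }w.$$
By monotonicity and Lemma 3.2, $V(\Theta)$ is within $CB\tau L$ of $\max_wV(\Theta_w)$, and $\kappa(K_\Theta)$ is within $C\tau L$ of $\max_w\kappa(K_{\Theta_w})$. The theorem follows. ∎

## Appendix H: Proofs of Theorem 6.2 and Corollary 6.3

The first three derivatives of $\theta\mapsto2\sqrt{p_{\theta,i}(j)}$ are $O(\sqrt{p_{\theta,i}(j)})$. Hence the first three derivatives of $\theta\mapsto a_\theta$ have norm $O(\sqrt N)$. The Jacobian $J$ of this map satisfies $J^\top J=I_N(\theta)$. We take $N$ sufficiently large throughout.

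**Step 1: Discretisation.** Let $\Theta'\subset\Theta$ be a maximal $N^{-2}$-separated subset. Then $\log|\Theta'|\le L$, where $L$ is a constant multiple of $\log N$. Passing from $\Theta$ to $\Theta'$ changes $\log P^*$, and hence $V$, by $O(1/N)$. The two embeddings are at Hausdorff distance $O(N^{-3/2})$. By Lemma 2.2(c), $\kappa$ also changes by $O(1/N)$.

**Step 2: Applying Theorem 5.3.** Take
$$B=\max\{1,c_1\operatorname{diam}\Omega\},\qquad\tau=\Big(\frac{c_1^2L}{c_2^2N}\Big)^{1/18}.$$
If $d(\theta,\theta')\le\sqrt L/\tau^2$, then
$$\delta(\theta,\theta')\le c_1|\theta-\theta'|\le\frac{c_1\sqrt L}{c_2\tau^2\sqrt N}=\tau^7.$$
Thus (6) holds for $\Theta'$. Since $\tau L=O(N^{-1/19})$, we obtain $V(\Theta)=\kappa(K_\Theta)+O(N^{-1/19})$.

The same display shows that $\Theta'_w\subset\mathbb B(w,r)$, because $\tau^7=o(N^{-3/8})$. Lemma 3.2 and monotonicity therefore give
$$V(\Theta)=\sup_{\theta\in\Theta}\kappa\big(K_{\Theta\cap\mathbb B(\theta,r)}\big)+O(N^{-1/19}).\tag{17}$$

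**Step 3: Flattening.** Let $\theta\in\Omega$, and let $T\subset\Omega\cap\mathbb B(\theta,2r)$ be non-empty. Replace each point of $K_T$ by its second-order Taylor approximation about $\theta$. This moves it by $O(\sqrt Nr^3)$. By Lemma 2.2(c) in $\mathbb R^n$, the value of $\kappa$ changes by $O(Nr^3)=O(N^{-1/8})$.

The first-order and second-order approximations all lie in one affine space of dimension at most $k+k^2$. Apply Lemma 2.2(b) and (c) in that space. Dropping the quadratic term then changes $\kappa$ by $O(\sqrt Nr^2)=O(N^{-1/4})$. The remaining set is congruent to $I_N(\theta)^{1/2}T$, so
$$\kappa(K_T)=\kappa\big(I_N(\theta)^{1/2}T\big)+O(N^{-1/8}).\tag{18}$$
Together with (17), this proves Theorem 6.2.

**Step 4: The corollary.** Every subset of $\mathbb R^k$ has $\kappa\le k$, which gives the upper bound. At an interior point $\theta$ of $\Theta$, Definition 6.1(b) implies $I_N(\theta)\succeq c_2^2N\,\mathrm{Id}$. Hence $I_N(\theta)^{1/2}(\Theta\cap\mathbb B(\theta,r))$ contains a $k$-dimensional ball of radius $c_2N^{1/8}$. Lemma 2.2(d) gives the lower bound. ∎

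## Appendix I: Proof of Proposition 6.4

The logistic family on $[-1,1]^k$ is regular, and $I_N(0)=\frac N4\mathrm{Id}$.

**Step 1: The limit.** By (17), and (18) at $\theta=0$,
$$V(\Theta)\ge\kappa\big(\mathcal A_k\cap\mathbb B(0,N^{1/8}/2)\big)-o(1).$$
For each fixed $\psi$, the energy relative to the truncated axes converges to $\mathcal E_{\mathcal A_k}(\psi)$ by dominated convergence. Hence $\liminf V(\Theta)\ge\kappa(\mathcal A_k)$.

For the upper bound, fix $\theta\in\Theta$ and let $T=\Theta\cap\mathbb B(\theta,r)$. If $T$ lies in a single axis, then (18) and Lemma 2.2 give
$$\kappa(K_T)\le1+o(1)\le\kappa(\mathcal A_k)+o(1).$$
Otherwise, $T$ contains a point orthogonal to $\theta$. Then $|\theta|\le r$, so $T\subset\mathbb B(0,2r)$. Applying (18) at the origin again gives $\kappa(K_T)\le\kappa(\mathcal A_k)+o(1)$. Both estimates are uniform in $\theta$, and (17) yields $\limsup V(\Theta)\le\kappa(\mathcal A_k)$.

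**Step 2: Lower bounds on $\kappa(\mathcal A_k)$.** Let $Z_1,\dots,Z_k$ be independent standard Gaussians, and let $m_k=\mathbb E\max_jZ_j^2$. If $\psi^2$ is the density of $\mathcal N(0,\sigma^2\mathrm{Id})$, then
$$\mathcal E_{\mathcal A_k}(\psi)=\frac k{2\sigma^2}+\frac{\sigma^2(k-m_k)}2.$$
Optimising over $\sigma$ gives
$$\kappa(\mathcal A_k)\ge k-\sqrt{k(k-m_k)}\ge\frac{m_k}2=(1-o(1))\log k.$$
For $k=2$, the independence of $Z_1-Z_2$ and $Z_1+Z_2$ gives $m_2=1+\frac12\mathbb E|Z_1^2-Z_2^2|=1+2/\pi$. Hence
$$\kappa(\mathcal A_2)\ge2-\sqrt{2-4/\pi}>1.14.$$

**Step 3: $\kappa(\mathcal A_2)<2$.** Let $Q$ be a unit square of the integer grid, and let $Q'$ be the concentric square of side $1/2$. On $Q'$ we have $\operatorname{dist}(\cdot,\mathcal A_2)\ge1/4$. The Poincaré inequality on the square gives
$$\int_Q\psi^2\le C\Big(\int_Q|\nabla\psi|^2+\int_{Q'}\psi^2\Big).$$
Summing over all $Q$ shows that $\int\psi^2\le C\,\mathcal E_{\mathcal A_2}(\psi)$. Thus $e(\mathcal A_2)>0$, which is the claim. ∎
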